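# Benders Decomposition for Multi-objective Linear Programs: Tight Bounds on Cuts and Subproblem Solves for Every Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many cuts and how many subproblem solves Benders decomposition needs when there are several objectives. Raith, Lusby and Sohrabi Yousefkhan proved that both numbers are finite for two objectives. Consider a problem with $q$ master variables whose upper image has $N$ extreme points and $M$ facets. For any number of objectives, $(q+1)M$ cuts give an exact reformulation. For a fixed number of objectives, an exact reformulation is found with $O(q(N+M)L)$ subproblem solves, where $L$ is a bit length. For two objectives, a single sweep reaches accuracy $\varepsilon$ with $O(q\sum_j\nu(2^j\varepsilon))$ solves, where $\nu(\delta)$ is the least number of points that approximate the frontier within $\delta$. Both algorithms also pay the start-up term of a cutting-plane method, once. We prove matching lower bounds, for deterministic algorithms, and these hold for every prescribed frontier.

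## 1. Introduction

Planning models in transport, energy and finance are often large and involve competing criteria. The method of Benders (1962) addresses size by keeping some variables in a master problem and representing the others through cuts obtained from a subproblem. With several criteria the cuts must describe a whole frontier of non-dominated points. We ask how many cuts this takes, and how many subproblems must be solved to find them.

The closest work is that of Raith et al. (2025), who introduce weighted optimality cuts for bi-objective linear programs. Their Proposition 1 shows that the frontier is reproduced by all feasibility cuts together with all optimality cuts for finitely many weights. Their Propositions 2 and 3 state that their Bi-objective Benders Simplex Algorithm (BBSA) is correct and finite. No quantitative bound is given, and three or more objectives are left as future work. Dowson et al. (2022) treat bi-objective multistage problems. An et al. (2026) show experimentally that reusing cuts between weights saves time.

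Other research counts scalarised problems, each treated as a single step. Output-sensitive counts for methods related to that of Benson (1998) appear in Bökler and Mutzel (2015) and Csirmaz (2021). For two objectives, $O(\varepsilon^{-1/2})$ scalarisations give accuracy $\varepsilon$ (Rote, 1992). Daskalakis et al. (2016) show that no weighted-sum algorithm stays within a constant factor of the size $\nu(\varepsilon)$ of a smallest approximation. A single scalarised problem with $q$ master variables takes $O(q\log(1/\varepsilon))$ subproblem solves with the centre-of-gravity method (Levin, 1965; Newman, 1965), and this is optimal (Nemirovski and Yudin, 1983). Combining these results gives a guarantee no better than $q\,\nu(\varepsilon)\log(1/\varepsilon)$, and does not show what is necessary for a whole frontier.

Section 2 derives the reformulation. Section 3 describes and analyses two algorithms, Section 4 proves the lower bounds, and Section 5 lists open questions.

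Our contributions are as follows. Firstly, we extend Proposition 1 of Raith et al. to any number of objectives and replace "finitely many cuts" by the sharp number $(q+1)M$ (Proposition 1). Secondly, we show that an exact reformulation costs $\Theta(q(N+M)L)$ solves for each fixed number of objectives (Propositions 2 and 4). These two upper bounds combine classical tools, and the main point is that they cannot be improved for any frontier. Finally, for two objectives and every frontier, we show that accuracy $\varepsilon$ costs

$$\Theta\Big(q\sum_{j\ge0,\ 2^j\varepsilon\le1}\nu(2^j\varepsilon)\Big)$$

solves, with absolute constants (Propositions 3 and 5). This is never worse than the guarantee above, and for curved frontiers it removes the factor $\log(1/\varepsilon)$. The saving comes from an amortised analysis of cut reuse. The upper bounds on solves hold under Remark 2 and include its additive term $\kappa$.

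## 2. Benders Decomposition for Multi-objective Linear Optimisation Problems

We fix notation in Section 2.1, recall the single-objective theory in Section 2.2, and count the cuts of a reformulation in Section 2.3.

### 2.1. Multi-objective Linear Programs

We write $\leqq$ for the componentwise order and $\mathbf 1$ for the all-ones vector. Consider a feasible multi-objective linear program (MLP) with $p\ge2$ objectives and $q\ge1$ master variables,

$$\min\ Cx+Fy\quad\text{s.t.}\quad Ax+By\geqq b,\quad x\geqq0,\quad y\in\mathcal Y=\{y\in\mathbb R^q: Dy\geqq d\}.\tag{1}$$

**Definition 1.** Let $\mathcal Q$ be the set of pairs $(z,y)$ for which some feasible $(x,y)$ has $Cx+Fy\leqq z$. Its projection $\mathcal P$ onto $z$ is the *upper image*. It has $N$ extreme points and $M$ facets.

The polyhedron $\mathcal P$ satisfies $\mathcal P+\mathbb R^p_+=\mathcal P$. Its minimal points are the non-dominated points of (1), which form the *frontier*. Each facet inequality can be written as $\lambda^\top z\ge\beta$ with $\lambda\geqq0$ and $\mathbf 1^\top\lambda=1$.

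### 2.2. Single-Objective Benders Decomposition

For $\lambda\geqq0$ let $\mathcal D^\lambda=\{\pi\geqq0:A^\top\pi\leqq C^\top\lambda\}$. Suppose that the $\lambda$-weighted sum of the objectives has a finite minimum in (1). By Benders (1962), this minimum equals

$$\begin{aligned}\min\ &\vartheta+\lambda^\top Fy\\ \text{s.t. }&(b-By)^\top\pi\le0&&\text{for each extreme ray }\pi\text{ of }\mathcal D^0,\\ &(b-By)^\top\pi\le\vartheta&&\text{for each extreme point }\pi\text{ of }\mathcal D^\lambda,\\ &y\in\mathcal Y.\end{aligned}\tag{2}$$

### 2.3. Benders Reformulation of MLP

Following Raith et al. (2025), a *cut* is an inequality

$$(b-By)^\top\pi\le\lambda^\top\theta,\qquad\theta\in\mathbb R^p.\tag{3}$$

In a *feasibility cut*, $\lambda=0$ and $\pi$ is an extreme ray of $\mathcal D^0$. In a *weighted optimality cut*, $\lambda\geqq 0$, $\mathbf 1^\top\lambda=1$ and $\pi$ is an extreme point of $\mathcal D^\lambda$.

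A *master problem* minimises $z=\theta+Fy$ subject to $y\in\mathcal Y$ and finitely many cuts. In the variables $(z,y)$ its feasible set $\bar{\mathcal Q}$ contains $\mathcal Q$, so its upper image $\bar{\mathcal P}$ contains $\mathcal P$. It is an *exact reformulation* if $\bar{\mathcal P}=\mathcal P$. The two problems then have the same frontier, and every efficient solution $(x,y)$ of (1) gives an efficient solution $(\theta,y)=(Cx,y)$ of the master problem.

The following example shows that every facet may need $q+1$ cuts of its own.

**Example 1.** Take any upper image $\mathcal P$ in the interior of $\mathbb R^p_+$, with facets $\lambda_i^\top z\ge\beta_i$. Put $e_j(y)=y_j-1$ for $1\le j\le q$ and $e_0=-\sum_{j\ge1}e_j$. Consider

$$\min\ x\quad\text{s.t.}\quad\lambda_i^\top x\ge\beta_i+e_j(y)\quad(1\le i\le M,\ 0\le j\le q),\qquad x\in\mathbb R^p_+,\ y\in\mathbb R^q_+.$$

Since $\max_je_j\ge0$, with equality at $y=\mathbf 1$, the upper image is $\mathcal P$.

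Let $z^0$ be in the relative interior of facet $i$, and consider a cut that is tight at $(\theta,y)=(z^0,\mathbf 1)$. By complementary slackness, $\pi$ is supported on the rows $(i,j)$, $0\le j\le q$, and $A^\top\pi=\lambda$ because $z^0$ is positive. Hence $\lambda=\lambda_i$ and $\sum_j\pi_{ij}=1$. As $\pi$ is extreme, the cut is one of these rows.

Suppose that row $(i,j)$ is missing from a master problem. Any $q$ of the gradients of $e_0,\dots,e_q$ are independent, so a small change of $y$ makes $e_{j'}$ negative for all $j'\ne j$. All cuts are then slack, and $\theta$ can be moved out of $\mathcal P$. An exact reformulation therefore contains all $(q+1)M$ rows.

**Proposition 1.** *Every feasible MLP has an exact reformulation with at most $(q+1)M$ cuts, in which the weights are the facet normals of $\mathcal P$. For every $q$ and every upper image in the interior of $\mathbb R^p_+$, some MLP with that upper image needs this many cuts.*

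*Proof.* For a facet $\lambda^\top z\ge\beta$, problem (2) has value $\beta$. It has $q+1$ variables, so its dual has an optimal solution with at most $q+1$ non-zero entries. Keep the cuts that correspond to these entries and put $\vartheta=\lambda^\top\theta$. Together with $y\in\mathcal Y$ they imply $\lambda^\top z\ge\beta$. Doing this for all facets gives $\bar{\mathcal P}\subseteq\mathcal P$. The second statement is Example 1. ∎

**Remark 1.** In the bounded bi-objective case $M=N+1$. Thus $(q+1)(N+1)$ cuts suffice whatever the size of the subproblem, whereas the reformulation in the proof of Proposition 1 of Raith et al. (2025) can contain exponentially many.

## 3. Algorithms for Multi-objective Benders Decomposition

The proof of Proposition 1 uses the frontier, which is not known in advance. We now generate the cuts from the subproblem.

**Remark 2.** From now on $\mathcal Y$ is bounded, and volumes are taken in its affine hull. The objectives are non-negative on the feasible set, and every master problem includes $z\geqq0$. We assume that the feasible values of $y$ have positive volume. Then there are $R\ge1$ and $\omega>0$ such that $(R\mathbf 1,y)\in\mathcal Q$ for a fraction $\omega$ of all $y\in\mathcal Y$. We put

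$$\kappa=q\ln R+\ln(1/\omega).$$

The algorithms need not know $R$ or $\omega$. If the subproblem is always feasible, one can take $\omega=1$.

Given $z$ and $y\in\mathcal Y$, we use the subproblem

$$\max\ \{(b-By)^\top\pi-(z-Fy)^\top\lambda\ :\ \lambda\geqq0,\ \pi\in\mathcal D^\lambda,\ \mathbf 1^\top\pi+\mathbf 1^\top\lambda=1\},\tag{4}$$

normalised as in Fischetti et al. (2010). By Farkas' lemma its value is positive exactly when $(z,y)\notin\mathcal Q$. In that case an optimal vertex gives, after scaling, a violated cut (3). We call these finitely many cuts *basic*. Otherwise the dual of (4) gives an $x$ showing that $(z,y)\in\mathcal Q$.

Let $\bar{\mathcal Y}(z)=\{y:(z,y)\in\bar{\mathcal Q}\}$ for the current master problem. Cuts are never discarded. Our basic routine has a *target* $z$ and a *guard* $u$, and proves either $z\in\mathcal P$ or $u\notin\mathcal P$.

> **Probe**$(z,u)$
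> 1. If $u\notin\bar{\mathcal P}$, return *failure*.
> 2. Solve (4) at $(z,y)$, where $y$ is the centroid of $\bar{\mathcal Y}(z)$.
> 3. If $(z,y)\in\mathcal Q$, store the solution and return *success*. Otherwise add the cut and go to Step 1.

Next consider a line $v+t\xi$ with $\xi\geqq\mathbf 1$. Let $t^*$ and $\bar t$ be the smallest values of $t$ for which this point lies in $\mathcal P$ and $\bar{\mathcal P}$, respectively. The second routine requires and maintains $l\le\bar t\le t^*\le l+\Gamma$.

> **Search**$(v,\xi,l,\Gamma,\delta)$. While $\Gamma>\delta$:
> 1. Call Probe$\big(v+(l+\tfrac34\Gamma)\xi,\ v+(l+\tfrac14\Gamma)\xi\big)$.
> 2. On failure set $l\leftarrow l+\Gamma/4$. In either case set $\Gamma\leftarrow3\Gamma/4$.

Algorithm 1 finds an exact reformulation. It combines the outer approximation of Benson (1998) with the rounding and perturbation arguments of Grötschel et al. (1988). It is given an integer $L\ge1$ with the following property: for every set of basic cuts, the facets of $\bar{\mathcal P}$ can be written with integer coefficients of absolute value at most $2^L$. This includes $\mathcal P$ itself. If the basic cuts and the rows of $\mathcal Y$ have $L'$-bit integer coefficients in $(z,y)$, Cramer's rule allows $L=O(q(L'+\log q))$. Below, $c$ and then $c'$ are sufficiently large integers that depend only on $p$.

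> **Algorithm 1** (exact reformulation)
> 1. Set $\mathcal O=\mathbb R^p_+$, $H=2^{cL}$, $\xi=(1,H,\dots,H^{p-1})$ and $\delta=2^{-c'L}$.
> 2. If all vertices of $\mathcal O$ are marked, stop. Otherwise choose an unmarked vertex $v$ and call Search$(v,\xi,0,H,\delta)$.
> 3. If $\bar t=0$, mark $v$. Otherwise add to $\mathcal O$ a facet inequality of $\bar{\mathcal P}$ that is tight at $v+\bar t\xi$. Go to Step 2.

Algorithm 2 treats $p=2$ to accuracy $\varepsilon\in(0,\frac12]$, with the objectives scaled so that the extreme points of $\mathcal P$ lie in $[0,1]^2$. Put

$$z(s,t)=(t+s,\,t-s),\qquad h(s)=\min\{t:z(s,t)\in\mathcal P\}.$$

Let $\mathcal I$ be the sum of $\mathbb R^2_+$ and the convex hull of the successful targets. Define $h^-$ from $\bar{\mathcal P}$ and $h^+$ from $\mathcal I$ in the same way as $h$. Once $\mathcal I$ is non-empty, all three functions are convex and 1-Lipschitz, and $h^-\le h\le h^+$. The algorithm moves from left to right and adapts its step length to the curvature of $h$.

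> **Algorithm 2** (bi-objective sweep)
> 1. Let $\delta$ be the power of two in $(\varepsilon/8,\varepsilon/4]$. Set $s=-\frac12$ and $r=\delta$. Call Search$(z(s,0),\mathbf 1,0,6,\delta)$.
> 2. Let $\ell$ be a supporting line of $h^-$ at $s$.
> 3. For both signs call Probe$\big(z(s\pm2r,\ell(s\pm2r)+4\delta),\ z(s\pm4r,\ell(s\pm4r)+3\delta)\big)$. If both succeed, double $r$ and repeat this step.
> 4. If $s+r\ge\frac12$, stop. Otherwise set $s\leftarrow s+r/2$ and then $r\leftarrow r/8$. Call Search$(z(s,0),\mathbf 1,\ell(s),4\delta,\delta)$ and go to Step 2.

### 3.1. Correctness and Complexity of Algorithm 1

Lemma 1 bounds the total cost of a sequence of probes and serves both algorithms. We say that $z$ is *$\alpha$-close to* $a$, where $0<\alpha\le1$, if $a\geqq(1-\alpha)w+\alpha z$ for some $w\in\mathcal P$. In particular,

$$\text{if }w\in\mathcal P,\ z\leqq w+T\xi\text{ and }T\ge\delta,\text{ then }z\text{ is }(\delta/T)\text{-close to }w+\delta\xi.\tag{5}$$

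**Lemma 1.** *Consider consecutive probes $(z_i,u_i)$, $i=1,\dots,k$. Suppose that there are points $a_i$ in the interior of $\mathcal P$, called anchors, such that*

1. *$z_i\geqq(1-\gamma_i)u_i+\gamma_ia_i$ for some $\gamma_i\in[\frac14,1]$;*
2. *$z_{i+1}$ and $a_{i+1}$ are $\alpha_i$-close to $a_i$ for $i<k$, and $R\mathbf 1$ is $\alpha_k$-close to $a_k$.*

*Then the total number of subproblem solves is at most*

$$k+3q\sum_{i=1}^k\ln(4/\alpha_i)+3\ln(1/\omega).$$

*Proof.* Let $V(z)$ be the volume of $\bar{\mathcal Y}(z)$, which never increases. Suppose that $(w,y_w)\in\bar{\mathcal Q}$ and $z'\geqq(1-\alpha)w+\alpha z$. By convexity $\bar{\mathcal Y}(z')$ contains $(1-\alpha)y_w+\alpha\bar{\mathcal Y}(z)$, so

$$V(z')\ge\alpha^qV(z).\tag{6}$$

Put $V_0=\operatorname{vol}\mathcal Y$. We always have $V(R\mathbf 1)\ge\omega V_0$, so (6) shows that $V$ is positive in the interior of $\mathcal P$. As long as $u_i\in\bar{\mathcal P}$, condition 1 and (6) give $V(z_i)\ge4^{-q}V(a_i)>0$. Hence the centroids are defined. Each probe ends because there are finitely many basic cuts.

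Let probe $i$ make $j_i$ solves, let $V_i$ be the value of $V(a_i)$ when it ends, and put $\alpha_0=1$. When the probe starts, both $V(z_i)$ and $V(a_i)$ are at most $\alpha_{i-1}^{-q}V_{i-1}$, by condition 2 and (6).

By Grünbaum (1960), a half-space that excludes the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume. If $j_i\ge1$, the guard is still in $\bar{\mathcal P}$ after $j_i-1$ cuts. Therefore

$$V_i\le4^q\,(2/3)^{j_i-1}\,\alpha_{i-1}^{-q}\,V_{i-1}.$$

For $j_i=0$ the same inequality follows from the bound on $V(a_i)$. Finally, $V_k\ge\alpha_k^q\omega V_0$. Multiply these inequalities and take logarithms, using $\ln(3/2)>1/3$. ∎

Within a search we use the anchors $v+(t^*+\Gamma)\xi$. Condition 1 holds with $\gamma_i=\frac14$, because

$$\tfrac34(l+\Gamma/4)+\tfrac14(l+2\Gamma)\le l+\tfrac34\Gamma.$$

Each target lies below its anchor and the anchors decrease, so $\alpha_i=1$ inside a search. The last anchor lies above $v+(t^*+\delta)\xi$. When a search begins, only the closeness of its first anchor to the preceding anchor has to be checked.

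**Proposition 2.** *For fixed $p$, Algorithm 1 finds an exact reformulation, and all extreme points and facets of $\mathcal P$, with $O(q(N+M)L+\kappa)$ subproblem solves.*

*Proof.* We show by induction that $\bar{\mathcal P}\subseteq\mathcal O$ and that each added inequality defines a facet of $\mathcal P$. Given this, each vertex of $\mathcal O$ or $\mathcal P$ has numerators and a common denominator of size $2^{O(L)}$.

For a vertex $v$ of $\mathcal O$ we have $v+t\xi\notin\mathcal O$ when $t<0$, and $v+H\xi\in\mathcal P$ when $c$ is large. So the search starts correctly. Both $\bar t$ and $t^*$ have the form $(\beta-\lambda^\top v)/\lambda^\top\xi$ for a facet, with denominator $2^{O(L)}$. After the search they differ by at most $\delta$, so they are equal when $c'$ is large.

If $t^*=0$, then $v\in\mathcal P\subseteq\mathcal O$, so $v$ is an extreme point of $\mathcal P$.

If $t^*>0$, suppose that $v+t^*\xi$ lies on two facets $(\lambda,\beta)$ and $(\lambda',\beta')$ of $\mathcal P$. Then $\xi$ is orthogonal to

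$$(\beta-\lambda^\top v)\lambda'-(\beta'-\lambda'^\top v)\lambda.$$

This vector is non-zero, since the two normals are independent and $\beta>\lambda^\top v$. For large $c$ it has a non-zero integer multiple whose entries are smaller than $H$ in absolute value. No such vector is orthogonal to $(1,H,\dots,H^{p-1})$. Hence $v+t^*\xi$ lies in the relative interior of a single facet. The inequality added in Step 3 is valid for $\mathcal P$ and tight at this point, so it defines that facet. It is new because it excludes $v$.

There are thus at most $N+M$ searches. At the end all vertices of $\mathcal O$ lie in $\mathcal P$, so $\mathcal O=\bar{\mathcal P}=\mathcal P$.

Each search has $O(L)$ probes, and its first anchor has coordinates at most $2^{O(L)}$. By (5) we may take $\alpha_i=2^{-O(L)}$ between searches and $\alpha_k=\delta/R$. Lemma 1 gives the bound. ∎

### 3.2. Correctness and Complexity of Algorithm 2

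**Definition 2.** Let $\nu(\delta)$ be the least size of a set $Z\subset\mathcal P$ with $\mathcal P+\delta\mathbf 1\subseteq\operatorname{conv}Z+\mathbb R^2_+$. Put

$$S_\varepsilon=\sum_{j\ge0,\ 2^j\varepsilon\le1}\nu(2^j\varepsilon).$$

Sums over scales also govern certified Lipschitz optimisation (Bachoc et al., 2021). The proofs use an equivalent count, based on adaptive partitions of the kind introduced by Birman and Solomyak (1967).

Let $\mu$ be the measure that assigns to each breakpoint of $h$ its jump in slope. It has mass 2 and is supported in $[-\frac12,\frac12]$. A *dyadic interval* has the form $[i2^{-j},(i+1)2^{-j})$ with $j\ge0$. Put $\chi(I)=|I|\,\mu(I)$, call $I$ *$\varepsilon$-heavy* if $\chi(I)>\varepsilon$, and let $W_\varepsilon$ be the number of $\varepsilon$-heavy dyadic intervals.

The parent of an $\varepsilon/2$-heavy interval is $\varepsilon$-heavy. Also, for each $j$ some interval of length $2^{-j}$ has $\chi\ge4^{-j}$. Hence

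$$W_{\varepsilon/2}\le2W_\varepsilon+2,\qquad W_\varepsilon\ge\tfrac12\log_2(1/\varepsilon).\tag{7}$$

**Lemma 2.** *For $0<\varepsilon\le\frac12$ we have $W_\varepsilon=\Theta(S_\varepsilon)$, with absolute constants.*

The proof is in Appendix B.

**Proposition 3.** *Algorithm 2 stops after $O(qS_\varepsilon+\kappa)$ subproblem solves, and then*

$$(\bar{\mathcal P}\cap[0,1]^2)+\varepsilon\mathbf 1\subseteq\mathcal I\subseteq\mathcal P\subseteq\bar{\mathcal P}.$$

*In particular, $\mathcal P+\varepsilon\mathbf 1\subseteq\mathcal I$.*

*Proof.* Write $\Delta_rf(s)=f(s-r)+f(s+r)-2f(s)$. For convex $f$ the ratio $\Delta_rf(s)/r$ is non-decreasing in $r$. Moreover,

$$\Delta_rh(s)=\int\max\{0,\,r-|s'-s|\}\,d\mu(s').\tag{8}$$

*Invariant.* We claim that after Step 2 and throughout Step 3,

$$\ell\le h^-,\qquad h^+(s)\le\ell(s)+\delta,\qquad h^+\le\ell+4\delta\ \text{ on }[s-r,s+r].\tag{9}$$

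The first guard lies in $\mathcal P$, since $h(-\frac12)\le\frac32$. So the first probe succeeds, and $h^+(s)\le l+\Gamma$ for the rest of that search. By (9), later searches have $l\le h^-(s)\le h^+(s)\le l+\Gamma$ from the start. Every search therefore ends with $h^+(s)\le h^-(s)+\delta$, which gives the first two statements.

The third statement holds for $r=\delta$ by the Lipschitz property, and two successful probes extend it to $2r$. In Step 4 let $s'=s+r/2$. Then (9) gives $\Delta_{r/2}h^+(s')\le8\delta$, so $\Delta_{r/8}h^+(s')\le2\delta$. For the next line $\ell'$, the function $h^+-\ell'$ is non-negative and is at most $\delta$ at $s'$. It is therefore at most $4\delta$ at $s'\pm r/8$, and in between by convexity. This proves (9).

The intervals $[s,s+r]$ in Step 4 cover $[-\frac12,\frac12]$ at termination. Thus $h^+-h^-\le4\delta\le\varepsilon$ on this range, which gives the inclusions.

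*Number of probes.* By (8) and (9), $2(r-1)\le\Delta_rh(s)\le8\delta\le1$. As $r$ is a power of two, we always have $r\le1$.

Step 4 is reached only after a failure, so $h-\ell>3\delta$ at one of $s\pm4r$. By (9), $\Delta_{4r}h(s)>\delta$. By (8), one of the at most nine dyadic intervals of length $r$ that meet $(s-4r,s+4r)$ is $\delta/36$-heavy. Charge this visit of Step 4 to that interval. Visits with the same $r$ are at least $r/2$ apart, so each interval is charged $O(1)$ times. By (7), the number $k'$ of visits is $O(W_\varepsilon)$.

There are at most $3k'+\log_2(1/\delta)$ doublings. The first search has $O(\log(1/\delta))$ probes and each later search has five. In total there are $O(W_\varepsilon)$ probes.

*Cost of the probes.* In Step 3 use the anchor $a=z(s,h(s)+\delta)$. Since $h(s)+\delta\le\ell(s)+2\delta$, condition 1 of Lemma 1 holds with $\gamma_i=\frac12$. The last anchor of the preceding search lies above $a$.

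Now let $z'=z(s',t')$ with $|s'-s|\le2r$ and $t'\le\ell(s')+8\delta$. This covers the targets of Step 3 and the first anchor of the next search. Put $s''=s-(s'-s)/2$. By (9), $w=z(s'',\ell(s'')+4\delta)$ lies in $\mathcal P$, and

$$\tfrac23w+\tfrac13z'\leqq z(s,h(s)+6\delta).$$

Combining this point with $z(s,h(s))\in\mathcal P$ in the proportions $\frac16$ and $\frac56$ shows that $z'$ is $\frac1{18}$-close to $a$. Finally, $\alpha_k=\delta/R$ is valid by (5). Lemma 1 and (7) give $O(qW_\varepsilon+\kappa)$ solves, and Lemma 2 completes the proof. ∎

**Remark 3.** At most $\min\{2^{j+1},N,2^{1-j}/\varepsilon\}$ intervals of length $2^{-j}$ are $\varepsilon$-heavy. Summing over $j$ gives

$$S_\varepsilon=O\Big(N\log\Big(1+\frac1{N\sqrt\varepsilon}\Big)\Big)=O(\varepsilon^{-1/2}).$$

For a fine polygon inscribed in a parabola, $\nu(\varepsilon)$ already has order $\varepsilon^{-1/2}$. Apart from $\kappa$, Algorithm 2 then spends $O(q)$ solves per necessary point, independently of the accuracy.

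**Remark 4.** We count subproblem solves only. Lemma 1 uses just the factor $2/3$, so centroids can be replaced by the sampled approximations of Bertsimas and Vempala (2004), which involve only the master problem. Algorithm 1 stores solutions within $2^{-L}$ of the extreme points. Computing exact preimages is not included in its count.

## 4. Lower Bounds

We consider deterministic algorithms that know $\mathcal Y$ and $F$ and learn about the remaining data only from subproblem solves. A solve may be (4). It may also be a complete multi-objective solve at a given $y$, which returns an optimal solution and an optimal cut for every weight, as in the BBSA. Ties between optimal cuts may be broken arbitrarily.

Section 4.1 constructs the instances. Sections 4.2 and 4.3 apply them to exact and approximate solution.

### 4.1. Instances with a Prescribed Frontier

Let $\mathcal P\subseteq\mathbb R^p_+$ have its extreme points in $[0,1]^p$. For $s\in\mathbb R^{p-1}$ put $z(s,t)=t\mathbf 1+(s,-\mathbf 1^\top s)$, and define $h$ as before. It is the maximum of $M$ affine functions, one for each facet.

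Our instances have master variables $y=(s,\zeta)\in[-1,1]^{p-1}\times[-2,2]^m$ and a single subproblem variable $x$:

$$\min\ z(s,x)\quad\text{s.t.}\quad x\ge g(y).\tag{10}$$

Here $g\ge0$ is a maximum of affine functions, each of which is a row. If $\min_\zeta g(s,\zeta)=h(s)$, the upper image is $\mathcal P$. Either kind of solve is answered by the value $g(y)$ and one row attaining it.

**Definition 3.** An *admissible family* is a finite rooted forest $\mathcal F$. Each node $I$ has a point $s_I$, numbers $0<\delta_I\le r_I\le\frac1{50}$, and an affine function $\tau_I\le h$ with $\tau_I(s_I)=h(s_I)$. For all $s$ we require:

- (a) $h(s)-\tau_I(s)\ge\delta_I(|s-s_I|/r_I-1)$.
- (b) If $J$ is a proper descendant of $I$, then $\delta_J/\delta_I\le r_J/r_I\le\frac1{256}$, $|s_J-s_I|\le r_I$ and $\tau_J(s)-\tau_I(s)\le\delta_I|s-s_I|/r_I$.
- (c) If distinct nodes $I,J$ are *unrelated*, meaning that neither descends from the other, then $|s_I-s_J|>34\max\{r_I,r_J\}$.

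The next lemma hides $m$ signs at each node without changing the frontier. Along a single path this is the resisting-oracle idea of Nemirovski and Yudin (1983).

**Lemma 3.** *Let $\mathcal F$ be admissible. An algorithm can be answered so that all answers agree with an instance (10) with upper image $\mathcal P$. If it makes fewer than $m|\mathcal F|$ solves, then for some $J\in\mathcal F$ the answers also agree with the instance in which $g$ is replaced by $\max\{g,\tau_J+4\delta_J\}$. Both instances have $\omega=1$ with $R$ depending only on $p$.*

*Proof.* Give each node a sign vector $\sigma_I\in\{\pm1\}^m$. If $I$ has depth $k\ge0$, define

$$c_I=c_{\operatorname{parent}(I)}+4^{-k}\sigma_I,\qquad\phi_I=4^k\|\zeta-c_I\|_\infty,\qquad G_I=\tau_I(s)+\delta_I(6\phi_I-2),$$

where the parent term is $0$ for a root. Put $g=\max\{h,\max_IG_I\}$. Since $\|c_I\|_\infty\le\frac43$ and $\delta_I\le256^{-k}/50$, both instances have subproblem value at most $h+1$. This gives the last statement.

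*The upper image.* Fix $s$, and call $I$ *near* if $|s-s_I|\le17r_I$. By (b) and (c), the near nodes form a path that starts at a root. Let $\zeta=c_I$ for the deepest near node, or $\zeta=0$ if there is none. Every near node $J$ has $\phi_J\le\frac13$, so $G_J\le h(s)$.

If $J$ is not near, let $J'$ be the highest node on the path to $J$ that is not near, and let it lie $j\ge0$ levels above $J$. The sums defining $\zeta$ and $c_J$ agree in all terms above the level of $J'$, so $6\phi_J\le16\cdot4^j$. On the other hand,

$$|s-s_J|>16r_{J'}\ge16\cdot256^jr_J.$$

By (a), again $G_J\le h(s)$. Hence $\min_\zeta g=h$ for every choice of signs.

*The answers.* Signs are fixed gradually. A node is *finished* if all its signs are fixed. It is *open* if it is unfinished and all its proper ancestors are finished.

At a query $(s,\zeta)$, let $\hat\phi_I$ and $\hat G_I$ be the largest values of $\phi_I$ and $G_I$ over the choices of unfixed signs. Return the maximum of $h(s)$ and of the values $\hat G_I$ of finished and open nodes, together with a row attaining it. A row involves at most one coordinate of $\zeta$, so this requires fixing at most one sign.

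Put $G_J^+=\max\{G_J,\tau_J+4\delta_J\}$. We claim that, for every unfinished $J$ and every completion of the signs, $G_J^+$ is at most the returned value.

An open node $I$ has an unfixed sign, so $\hat\phi_I\ge1$. Hence

$$\hat G_I\ge\tau_I+4\delta_I\hat\phi_I,$$

which proves the claim for $I$. Any other unfinished node $J$ lies $j\ge1$ levels below an open node $I$, and

$$6\max\{1,\phi_J\}\le6\cdot4^j(\hat\phi_I+\tfrac13)\le8\cdot4^j\hat\phi_I.$$

If $G_J^+\le h(s)$ there is nothing to prove. Otherwise (a) gives $|s-s_J|\le8\cdot4^j\hat\phi_Ir_J\le\hat\phi_Ir_I$. Then (b) gives

$$G_J^+\le\tau_I+\delta_I(1+\hat\phi_I)+\delta_I\hat\phi_I\le\hat G_I.$$

This proves the claim, so all answers are correct for every completion of the signs.

After fewer than $m|\mathcal F|$ solves some node $J$ is still unfinished. By the claim, adding the row $\tau_J+4\delta_J$ leaves all answers correct. ∎

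### 4.2. Exact Reformulation

**Proposition 4.** *For each $p$ there are constants $c_1,c_2>0$ with the following property. Let $\mathcal P\subseteq\mathbb R^p_+$ be any upper image with extreme points in $(0,1]^p$ and integer facet coefficients of absolute value at most $2^{L_0}$, where $L_0\ge1$. Let $q>p$ and $L\ge c_1L_0$. Every algorithm that determines the upper image of all instances allowed in Proposition 2 makes at least $c_2q(N+M)L$ solves on some such instance with upper image $\mathcal P$ and $\kappa=O(q)$.*

*Proof.* We give one construction for extreme points and one for facets. Both use paths of $\Lambda$ nodes.

*Extreme points.* Let $m=q-p+1$. At an extreme point $z(s_v,h(s_v))$ choose $p$ tight facets with independent normals, and let $\tau_v$ be the average of their affine functions. The differences between these functions and $\tau_v$ vanish at $s_v$, and their gradients positively span $\mathbb R^{p-1}$. By Cramer's rule,

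$$h(s)-\tau_v(s)\ge\varrho|s-s_v|$$

for a power of two $\varrho=2^{-O(L_0)}\le1$. Distinct points $s_v$ are at least $2^{-O(L_0)}$ apart.

Attach to each extreme point a path with $s_I=s_v$ and $\tau_I=\tau_v$, and with $r_I=r_0256^{-k}$ and $\delta_I=\varrho r_I$ at depth $k$. For a suitable power of two $r_0=2^{-O(L_0)}$ this family is admissible. The second instance of Lemma 3 loses an extreme point of $\mathcal P$. So at least $mN\Lambda$ solves are needed.

*Facets.* Let $m=q-p$ and add a master variable $\rho\in[0,1]$. Write $h=\max_i\tau_i$. Attach a path to each facet $i$, with $c_I$ as before, and at depth $k$ put

$$\phi_I=4^k\|\zeta-\rho c_I\|_\infty,\qquad G_I=\tau_i(s)+256^{-k}(6\phi_I-2\rho).$$

Let $g=\max\{h,\max_IG_I\}$. Then $h\le g\le h+20$, and $g=h$ when $\zeta=0$ and $\rho=0$. So the upper image is $\mathcal P$.

Answer as in Lemma 3, breaking ties in favour of the $G_I$. An open node $I$ on path $i$ has $\hat\phi_I\ge\rho$, so

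$$\hat G_I\ge\tau_i+4\cdot256^{-k}\hat\phi_I\ge\tau_i.$$

A node $J$ that lies $j\ge1$ levels below it has $6\phi_J\le8\cdot4^j\hat\phi_I$, so $G_J\le\hat G_I$. The answers are therefore correct, and the row $\tau_i$ is never returned while path $i$ is unfinished.

After fewer than $mM\Lambda$ solves some path $i$ is unfinished. Complete the signs, and replace the row $\tau_i$ by $\tau_i-\eta$, where $\eta>0$ is the least coordinate of an extreme point of $\mathcal P$. The answers remain correct and the objectives remain non-negative.

Choose $s\in[-1,1]^{p-1}$ at which only $\tau_i$ attains $h$. Such a point exists near any extreme point of facet $i$. Take $\zeta=\rho c_J$, where $J$ is the last node of path $i$ and $\rho>0$ is small. Then $\phi_I<\rho/3$ along this path, and all rows are strictly below $h(s)$. The upper image has changed, so at least $mM\Lambda$ solves are needed.

*Bit length.* In all these instances the basic cuts are $\theta_k\ge0$ and $\theta_k\ge$ a single row. They have $O(L_0+\Lambda)$ bits and involve at most one coordinate of $\zeta$. One round of pairwise Fourier–Motzkin combinations therefore eliminates all of $\zeta$, and at most $p$ further rounds eliminate $s$ and $\rho$. So the facets of every $\bar{\mathcal P}$ have $O(L_0+\Lambda)$ bits, and we can take $\Lambda$ proportional to $L$. Since $m\ge q/(p+1)$, the larger of the two bounds gives the result. ∎

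### 4.3. Approximation with Two Objectives

**Lemma 4.** *For $p=2$ and $0<\varepsilon\le\frac12$ there is an admissible family with at least $c_3(W_\varepsilon-510)$ nodes, where $c_3>0$ is absolute. Every node has $\delta_I>2\varepsilon$, and $s_I$ is a breakpoint of $h$.*

The proof is in Appendix A. We say that a set $\tilde{\mathcal P}$ *locates* the frontier within $\varepsilon$ if $\mathcal P+\varepsilon\mathbf 1\subseteq\tilde{\mathcal P}$ and $\tilde{\mathcal P}+\varepsilon\mathbf 1\subseteq\mathcal P$. This is less than Algorithm 2 delivers, since neither cuts nor solutions are required.

**Proposition 5.** *There are absolute constants $c_4,\varepsilon_0>0$ with the following property. Let $q\ge2$ and $\varepsilon\le\varepsilon_0$, and let $\mathcal P\subseteq\mathbb R^2_+$ be any upper image with extreme points in $[0,\frac12]^2$. Every algorithm that locates the frontier within $\varepsilon$ on all instances allowed in Proposition 3 makes at least $c_4qS_\varepsilon$ solves on some such instance with upper image $\mathcal P$ and $\kappa=O(q)$.*

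*Proof.* Apply Lemma 3 with $m=q-1$ to the family of Lemma 4. Suppose that the algorithm stops after fewer than $m|\mathcal F|$ solves.

The second instance has the function $\max\{h,\tau_J+4\delta_J\}$ in place of $h$. By (a), its new breakpoints are within $5r_J\le\frac1{10}$ of $s_J$. Its upper image $\mathcal P'$ therefore has its extreme points in $[0,1]^2$, and the algorithm must be correct for it too.

The output is the same for both instances, so $\mathcal P+2\varepsilon\mathbf 1\subseteq\mathcal P'$. This fails at $z(s_J,h(s_J))$, because $4\delta_J>2\varepsilon$. Hence at least $(q-1)|\mathcal F|$ solves are made. For small $\varepsilon_0$, (7) and Lemma 2 give $|\mathcal F|=\Omega(S_\varepsilon)$. ∎

## 5. Conclusion and Future Work

We have replaced the finiteness theorems for bi-objective Benders decomposition by bounds that are tight for each frontier. For exact reformulation, the number of cuts is settled for any number of objectives, and the order of the number of solves for any fixed number. With two objectives the order is also settled at every small accuracy, and one algorithm attains it without knowing the frontier.

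Several questions remain. We do not know the analogue of $S_\varepsilon$ for three or more objectives. Our lower bounds concern deterministic algorithms, and our algorithms require feasible master solutions of positive volume. We have made no computational study, so it is open whether the saving in subproblem solves outweighs the cost of central points in practice. Integer master variables would need a replacement for the volume inequality (6).

## References

An, D., Lee, C., Parragh, S.N., 2026. Accelerated Benders decomposition for bi-objective mixed integer programming. arXiv:2610.04070.

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. Advances in Neural Information Processing Systems 34.

Benders, J.F., 1962. Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4, 238–252.

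Benson, H.P., 1998. An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. Journal of Global Optimization 13, 1–24.

Bertsimas, D., Vempala, S., 2004. Solving convex programs by random walks. Journal of the ACM 51, 540–556.

Birman, M.S., Solomyak, M.Z., 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mathematics of the USSR-Sbornik 2, 295–317.

Bökler, F., Mutzel, P., 2015. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. Algorithms – ESA 2015, 288–299.

Csirmaz, L., 2021. Inner approximation algorithm for solving linear multiobjective optimization problems. Optimization 70. arXiv:1808.01786.

Daskalakis, C., Diakonikolas, I., Yannakakis, M., 2016. How good is the Chord algorithm? SIAM Journal on Computing 45, 811–858.

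Dowson, O., Morton, D.P., Downward, A., 2022. Bi-objective multistage stochastic linear programming. Mathematical Programming.

Fischetti, M., Salvagnin, D., Zanette, A., 2010. A note on the selection of Benders' cuts. Mathematical Programming 124, 175–182.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Grünbaum, B., 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10, 1257–1261.

Levin, A.Yu., 1965. On an algorithm for the minimization of convex functions. Soviet Mathematics Doklady 6, 286–290.

Nemirovski, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Newman, D.J., 1965. Location of the maximum on unimodal surfaces. Journal of the ACM 12, 395–398.

Raith, A., Lusby, R., Sohrabi Yousefkhan, A.A., 2025. Benders decomposition for bi-objective linear programs. European Journal of Operational Research 322, 376–400. arXiv:2212.08178.

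Rote, G., 1992. The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48, 337–361.

## Appendix A. Proof of Lemma 4

Let $K=256$, and let $\mathcal T$ consist of the $\varepsilon$-heavy intervals of length at most $2^{-8}$. Then $|\mathcal T|\ge W_\varepsilon-510$. For distinct intervals with $|J|\le|I|$, say that

- $I$ and $J$ are *far* if $\operatorname{dist}(I,J)\ge K|I|$;
- $J$ is *below* $I$ if $\operatorname{dist}(I,J)\le|I|$ and $|J|\le|I|/K$.

Scan $\mathcal T$ in order of increasing length. Accept $I$ if each interval accepted earlier is far from $I$ or below it. Let $\mathcal F$ be the set of accepted intervals and $X$ the set of their midpoints.

*Size.* We claim that within distance $3K|I|$ of each $I\in\mathcal T$ there is

1. an accepted interval with length in $[|I|/K,|I|]$, or
2. a pair of points of $X$ more than $|I|$ apart.

Suppose that the first case fails. Then $I$ was rejected because of an accepted $J$ with $\operatorname{dist}(I,J)<K|I|$ and $|J|<|I|/K$. The dyadic interval $I'\supset J$ of length $|I|$ belongs to $\mathcal T$, and it was also rejected. The accepted interval $J'$ responsible for this has $|J'|<|I|/K$, and so $|I|<\operatorname{dist}(I',J')<K|I|$. The midpoints of $J$ and $J'$ give the second case.

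Each accepted interval serves $O(1)$ intervals in the first case. For the second case take maximal $2^{-j}$-separated subsets $X_j\subseteq X$, $j\in\mathbb Z$, with $X_j\subseteq X_{j+1}$. If $|I|=2^{-j}$, the two points lie within $|I|/2$ of distinct points of $X_{j+1}$. These are less than $2^{11}|I|$ apart, so one of them is not in $X_{j-11}$. A point of $X$ lies in $X_{j+1}\setminus X_{j-11}$ for at most twelve values of $j$, and serves $O(1)$ intervals for each. Hence $|\mathcal T|=O(|\mathcal F|)$.

*The forest.* Any two members of $\mathcal F$ are far, or one is below the other. If $J'$ is below $J$ and $J$ is below $I$, then $J'$ is not far from $I$, so it is below $I$. Likewise, two intervals with a common interval below them are not far. Thus "below" is the descendant relation of a forest.

*The data.* Let $\hat I$ be the closed interval concentric with $I$ of length $r_I=5|I|$, and put $\delta_I=r_I\mu(\hat I)/2$. Then $2\varepsilon<\delta_I\le r_I\le\frac1{50}$. Let $\tau_I$ be the supporting line of $h$ whose slope is midway between the slopes immediately to the left and to the right of $\hat I$. It touches $h$ at a breakpoint $s_I\in\hat I$.

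Outside $\hat I$, the function $h-\tau_I$ grows at rate at least $\mu(\hat I)/2=\delta_I/r_I$. This gives (a).

If $J$ is below $I$, then $\hat J\subseteq\hat I$. So $\mu(\hat J)\le\mu(\hat I)$, $|s_J-s_I|\le r_I$, and the slopes of $\tau_J$ and $\tau_I$ differ by at most $\delta_I/r_I$. Together with $\tau_J(s_I)\le h(s_I)=\tau_I(s_I)$ this gives (b).

If $I$ and $J$ are far and $|J|\le|I|$, then $|s_I-s_J|\ge252|I|>34r_I$. This gives (c). ∎

## Appendix B. Proof of Lemma 2

*The bound $W_\varepsilon=O(S_\varepsilon)$.* Take the family of Lemma 4, and let $\delta=2^j\varepsilon\le1$. By (b), the nodes with $\delta\le\delta_I<2\delta$ are pairwise unrelated.

Let $Z$ attain $\nu(\delta)$. The function $t-\tau_I(s)$ is affine and non-decreasing in $z(s,t)$, and $z(s_I,h(s_I)+\delta)$ lies in $\operatorname{conv}Z+\mathbb R^2_+$. So some $z(s,t)\in Z$ has

$$h(s)-\tau_I(s)\le t-\tau_I(s)\le\delta.$$

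By (a), $|s-s_I|\le2r_I$. By (c), these points of $Z$ are distinct for distinct nodes. There are thus at most $\nu(\delta)$ such nodes. Summing over $j$ gives $|\mathcal F|\le S_\varepsilon$, and Lemma 4 gives the bound.

*The bound $S_\varepsilon=O(W_\varepsilon)$.* For $\eta>0$ let $\mathcal L_\eta$ be the partition of $[-1,1)$ into maximal dyadic intervals with $\chi\le\eta$. Put

$$\Sigma_\eta=\sum_{I\in\mathcal L_\eta}\chi(I)/\eta.$$

Two siblings in $\mathcal L_\eta$ contribute more than $\frac12$ to this sum, so there are at most $2\Sigma_\eta$ sibling pairs.

If a member is a left child whose sibling is not a member, then the next member is a shorter left child. Each maximal run of consecutive left children therefore has strictly decreasing lengths and ends at a sibling pair. The mirror statement holds for right children. Counting a member of length 1 as a run of its own, $\mathcal L_\eta$ splits into at most $2+4\Sigma_\eta$ runs.

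Cut each run into groups, closing a group as soon as its total $\chi$ exceeds $\eta$. This gives $O(1+\Sigma_\eta)$ groups, each with total at most $2\eta$. Every point of a member $I$ is within $2|I|$ of an end of its group. On a group with ends $s_1<s_2$, the chord of $h$ therefore exceeds $h$ by at most

$$\int_{(s_1,s_2)}\min\{s-s_1,\,s_2-s\}\,d\mu(s)\le2\sum_I\chi(I)\le4\eta,$$

where the sum is over the members of the group. Outside $[-1,1]$ the slope of $h$ is $\pm1$. Taking the points $z(s,h(s))$ at the ends of all groups gives $\nu(4\eta)=O(1+\Sigma_\eta)$.

Now sum over $\eta=2^j\varepsilon/4$. Every interval that occurs has length 1 or is a child of an $\varepsilon/4$-heavy interval. It occurs only when $\eta\ge\chi(I)$, so it contributes at most 2 in total. Hence

$$S_\varepsilon=O\big(\log(1/\varepsilon)+W_{\varepsilon/4}\big)=O(W_\varepsilon)$$

by (7). ∎
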